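# No Johnson–Lindenstrauss Lemma from $\ell_\alpha$ to $\ell_p$ for $1\le\alpha<2$ and $\alpha/2<p<\infty$

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Gaussian projections map any $n$ Euclidean points into $O(\log n)$ dimensions with small distortion. For $\alpha<2$, stable projections suggest a substitute in which $\ell_\alpha$ distances are read as $\ell_p$ distances with $p<\alpha$. This paper shows that, for $1\le\alpha<2$ and $\alpha/2<p<\infty$, dimension $O(\log n)$ is impossible even for nonlinear maps adapted to the data. At any fixed distortion and for all large $n$, some $n$-point subset of $\ell_\alpha$ needs $\log n\,(\log\log n)^\kappa$ coordinates in $\ell_p$, where $\kappa=\kappa(\alpha,p)>0$. This includes the target $\ell_1$, and the case $p=\alpha>1$ confirms a conjecture of Naor and Ren. The proof also gives a sharp threshold: for $1\le p\le2$ and $0<\omega\le1$, the distances $\|x-y\|_\alpha^\omega$ always embed into $\ell_p^{O(\log n)}$ with bounded distortion if and only if $\omega\le\alpha/2$.

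***Index Terms—*** Dimensionality Reduction, $\alpha$-Stable Random Projections, Fractional Lower Order Moments, Unions of Subspaces, Restricted Isometry Property

## 1. INTRODUCTION

The Johnson–Lindenstrauss lemma [1] preserves the distances among $n$ Euclidean points using $O(\log n)$ coordinates. For data in $\ell_\alpha$ with $\alpha<2$, Indyk [2] replaced Gaussian projections by $\alpha$-stable ones and recovered distances with a median. Otero and Arce [3] proposed using a fractional moment of order $p$ instead, which leads to a Restricted Isometry Property (RIP) from $\ell_\alpha$ to $\ell_p$. The question behind that proposal is whether changing the exponent restores Euclidean dimensionality reduction. For a single subspace it does: Johnson and Schechtman [4] embedded $\ell_\alpha^k$ almost isometrically into $\ell_1^{O(k)}$ for $1<\alpha<2$.

For general finite sets, linear maps can require polynomially many dimensions [5]. The question therefore concerns nonlinear maps, where most work has kept the exponent fixed; see the survey [6]. Brinkman and Charikar [7] proved a polynomial lower bound from $\ell_1$ to $\ell_1$. Naor and Ren [8] excluded dimension $O(\log n)$ from $\ell_\alpha$ to $\ell_\alpha$ when $\alpha>2$, and conjectured the same for $1<\alpha<2$. In the latter range, dimension $\exp(O((\log n)^{2-\alpha}))$ suffices [9].

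Dimension $O(\log n)$ is attainable when only a bounded range of distances has to be preserved. Ostrovsky and Rabani [10] showed this for $\ell_1$, and Bartal and Gottlieb [11] extended it to $1\le\alpha\le2$.

In this paper we prove that dimension $O(\log n)$ is impossible for $1\le\alpha<2$ and every finite $p>\alpha/2$. The main content is the range $p<\alpha$: by [4], the lower bound for the target $\ell_1$ already implies the conjecture in [8]. The range $p\le\alpha/2$ is not settled here.

Two classical ideas guide the proof. One is to linearize a map by averaging along a badly complemented Euclidean subspace, as in the extension lower bound of [1]. The other is that regularity beyond the square-root exponent forces influential coordinates, as in Bourgain's theorem [12]. The new ingredient is a signal model in which many blocks share a few perturbations. It allows both ideas to be used with very few points.

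## 2. $\alpha$-STABLE PROJECTIONS AND UNIONS OF SUBSPACES

If $\psi$ has i.i.d. symmetric $\alpha$-stable entries and $p<\alpha<2$, then

$$E|\langle\psi,x\rangle|^p=C(\alpha,p)\|x\|_\alpha^p .$$

Thus enough projections always preserve distances, and only their number is at issue. For $p<\alpha/2$, an exponential deviation bound for the empirical moment is stated in [3] on the basis of a Gaussian approximation. That bound does not hold: among $M$ summands, one exceeds $2M$ times the mean with probability of order $M^{1-\alpha/p}$.

A stable row has a few dominant entries. A short vector placed on the dominant entries of many rows is stretched badly. A nonlinear map could try to recognize such a vector and ignore it. We now build a set on which this is impossible.

**Parameters.** Fix $1\le\alpha<2$ and $\alpha/2<t<\theta\le1$. Let $m$ be a large power of $4$, and put

$$\beta=t/\alpha\in(\tfrac12,1),\qquad \Lambda=\lceil m^{\beta-1/2}\rceil,\qquad N=\Lambda m,\qquad \eta=m^{-2}.$$

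Then $\Lambda\le\sqrt m$. As $m\to\infty$, we have $\Lambda\to\infty$ and $\Lambda/\sqrt m\to0$. We write $|\cdot|$ for the Euclidean norm and $[N]=\{1,\dots,N\}$.

**The frame.** The space $\mathbb R^m$ has $m/2+1$ orthonormal bases such that vectors from different bases have inner product $\pm m^{-1/2}$ [13]. Let $a_1,\dots,a_N$ be the vectors of $\Lambda$ of these bases. Define $\Phi:\mathbb R^m\to\mathbb R^N$ by $(\Phi u)_\xi=\langle a_\xi,u\rangle$. On a vector made of several blocks in $\mathbb R^m$, $\Phi$ acts block by block. In all cases $|\Phi u|^2=\Lambda|u|^2$.

Every $\Phi u$ splits into two disjointly supported parts:

$$\Phi u=v'+v'',\qquad |v'|^2\le2|u|^2,\qquad |v''|^2\le\Lambda|u|^2,\qquad \|v''\|_\infty^2\le\frac{2|u|^2}{\sqrt m}. \tag{1}$$

Indeed, the Gram matrix of any $\sqrt m$ of the $a_\xi$ has norm at most $2$. It suffices to let $v'$ keep the $\sqrt m$ entries of largest magnitude in each block.

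**The subspaces.** Let $\mathcal A$ consist of the subsets of $[N]$ with at most $m$ elements, together with $[N]$ itself. Put $Q=m^{6m}$, and call the elements of $\mathcal L=\mathcal A\times[Q]$ *labels*. For large $m$, $|\mathcal L|\le m^{8m}$. Fix an integer $B\ge|\mathcal L|N$. Our signals lie in $(\mathbb R^N)^B$, with the normalized $\ell_\alpha$ norm

$$\|y\|=\Big(\frac1{BN}\sum_{b,\xi}|y_{b\xi}|^\alpha\Big)^{1/\alpha}.$$

If every coordinate of a random vector $Y$ has second moment at most $d^2$, then $E\|Y\|\le d$. This fact will be used repeatedly.

A *pattern* gives each block $b\in[B]$ a label $s(b)$ and a sign $\sigma_b$. We identify it with the operator

$$(Jf)_b=\sigma_b f_{s(b)},$$

which acts on families $(f_l)_{l\in\mathcal L}$ of vectors in $\mathbb R^m$ or $\mathbb R^N$. Both $J$ and its transpose $J^*$ commute with $\Phi$. Define

$$V_J=\{\Phi u+Jf:\ u\in(\mathbb R^m)^B,\ f\in(\mathbb R^N)^{\mathcal L}\},\qquad U=\bigcup_J V_J .$$

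There are $(2|\mathcal L|)^B$ patterns, and $\dim V_J\le Bm+|\mathcal L|N\le2Bm$.

**The finite set.** Let $X_0$ be a maximal $\eta$-separated subset of $\{y\in U:\|y\|\le1\}$. The volume bound in each subspace gives, for large $m$,

$$\log|X_0|\le B\log(2|\mathcal L|)+2Bm\log(1+2/\eta)\le13Bm\log m. \tag{2}$$

For $y\in U$, let $R(y)$ be a point of $X_0$ nearest to $\hat y=y/\max\{1,\|y\|\}$, with ties broken in a fixed order. Radial retraction is $2$-Lipschitz, so

$$\|R(y)-R(y')\|\le2\|y-y'\|+2\eta. \tag{3}$$

Let $g$ be standard Gaussian in $(\mathbb R^m)^B$, and let $\mu$ be the law of $R(\Phi g)$. For large $m$, independent points $x,x'$ with law $\mu$ satisfy

$$E\|x-x'\|\ge\tfrac12. \tag{4}$$

To see this, take $Y=\Phi g$ and an independent copy $Y'$. Since $E\hat Y'=0$, Jensen's inequality gives

$$E\|\hat Y-\hat Y'\|\ge E\min\{1,\|Y\|\}\ge E\|Y\|-\tfrac14E\|Y\|^2\ge\sqrt{2/\pi}-\tfrac14>0.54.$$

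Rounding loses at most $2\eta$.

## 3. LOWER BOUND FOR MAPS FROM $\ell_\alpha$ TO $\ell_p$

The theorem allows the distance to be raised to a power $\omega$. Ordinary dimensionality reduction is the case $\omega=1$, where the hypothesis reads $p>\alpha/2$.

**Theorem 1.** *Let $1\le\alpha<2$, $0<p<\infty$ and $0<\omega\le1$. Suppose that $\theta=\omega\min\{p,1\}$ exceeds $\alpha/2$. Fix $D\ge1$ and*

$$0<\kappa<\frac{\theta^2(2\theta-\alpha)}{2\alpha^2}.$$

*For every sufficiently large $n$ there is an $n$-point set $X\subset\ell_\alpha$ with the following property. If a map $G:X\to\mathbb R^M$ satisfies*

$$\|x-y\|_\alpha^\omega\le\|G(x)-G(y)\|_p\le D\|x-y\|_\alpha^\omega\qquad(x,y\in X), \tag{5}$$

*then $M\ge\log n\,(\log\log n)^\kappa$.*

Five lemmas prepare the proof. Lemma 1 attaches a vector $w_i$ to each coordinate of the map, and this vector plays the role of a matrix row. Lemma 2 is a correlation estimate. Lemma 3 lifts the rows to the shared perturbations. Lemma 4 shows that a constant fraction of the rows, by weight, have a dominant entry, just as stable rows do. Lemma 5 shows that these entries cannot be concentrated on few positions. Counting the positions then bounds $M$.

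In the lemmas, $h=(h_1,\dots,h_M):X_0\to\mathbb R^M$ is any map whose coordinates have median zero under $\mu$ and which satisfies

$$\|h(x)-h(y)\|_1\le H\|x-y\|^\theta,\qquad E_\mu\|h\|_1\ge1. \tag{6}$$

The positive constants $c,c_0,c_1,C$ depend only on $\alpha,\theta,t,H$. We take $m$ sufficiently large in terms of these four numbers. No constant depends on $B$ or $M$.

**Lemma 1.** *There are measurable functions $F_i:U\to\mathbb R$ and numbers $T_i$, for $i\in[M]$, such that*

$$|F_i|\le T_i,\qquad \sum_iT_i\le C,\qquad \sum_i|F_i(y)-F_i(y')|\le C(\|y-y'\|+\eta)^\theta .$$

*Moreover, the vectors $w_i=E[F_i(\Phi g)\,g]$ satisfy $\sum_i|w_i|\ge c_0$.*

The $F_i$ are obtained from the $h_i$ by clipping and recentering. The proof is in Appendix A.

**Lemma 2.** *Let $Y,Y'$ be random points of $U$ with $E\|Y-Y'\|\le d$, where $d\ge\eta$. Let $Z_1,\dots,Z_M$ be standard normal variables on the same probability space, with arbitrary dependence. Then*

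$$\sum_iE\,|F_i(Y)-F_i(Y')|\,|Z_i|\le Cd^{\,t}.$$

**Proof:** Put $\Delta_i=|F_i(Y)-F_i(Y')|$, so that $\Delta_i\le\Delta_i^{t/\theta}(2T_i)^{1-t/\theta}$. Apply Hölder's inequality to the sum and the expectation together:

$$\sum_iE\Delta_i|Z_i|\le\Big(\sum_iE\Delta_i\Big)^{t/\theta}\Big(\sum_i2T_i\,E|Z_i|^{\theta/(\theta-t)}\Big)^{1-t/\theta}.$$

The second factor is bounded. Lemma 1 and Jensen's inequality give $\sum_iE\Delta_i\le Cd^\theta$. ∎

For the next lemma, fix sets $A_1,\dots,A_B\in\mathcal A$ and a number $\epsilon\in[m^{-1/2},1]$. Choose a random pattern $J$ with $s(b)=(A_b,j_b)$, where the $j_b\in[Q]$ and the signs $\sigma_b$ are independent and uniform. Independently, take independent standard Gaussian vectors $e\in(\mathbb R^m)^{\mathcal L}$ and $f\in(\mathbb R^N)^{\mathcal L}$. Define

$$Y=J(\Phi e+\epsilon f)\in V_J,\qquad q_i=\epsilon^{-1}E[F_i(Y)f\mid J].$$

For $S\subset\mathcal L\times[N]$, let $\nu(S)$ be the fraction of the positions $(b,\xi)\in[B]\times[N]$ for which $(s(b),\xi)\in S$.

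**Lemma 3.** *The vectors $q_i$ have the following properties.*

*(a) $|\Phi^*q_i|\le T_i$. For any deterministic unit vectors $u_i\in(\mathbb R^m)^B$,*

$$\sum_i\big|\langle w_i,u_i\rangle-E\langle q_i,\Phi J^*u_i\rangle\big|\le C\epsilon^t.$$

*(b) For every value of $J$ and every $S$,*

$$\sum_i|q_i1_S|\le C\epsilon^{t-1}\big(\nu(S)+1/N\big)^\beta .$$

*(c) Let $1/N\le\delta\le1$. For every value of $J$ and all vectors $v_i$ with $|v_i|\le1$ and $\|v_i\|_\infty^2\le\delta$,*

$$\sum_i|\langle q_i,v_i\rangle|\le C\epsilon^{t-1}\delta^{\beta-1/2}.$$

**Proof:** (a) The jointly Gaussian vectors $e-\epsilon^{-1}\Phi^*f$ and $\Phi e+\epsilon f$ are uncorrelated, hence independent. Therefore

$$\Phi^*q_i=E[F_i(Y)e\mid J].$$

This gives $|\Phi^*q_i|\le T_i$ and

$$E\langle q_i,\Phi J^*u_i\rangle=E[F_i(Y)\langle Je,u_i\rangle].$$

Appendix B constructs a standard Gaussian vector $g$, on the same probability space as $(J,e,f)$, such that

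$$E\langle g-Je,u\rangle^2\le\eta^2\quad\text{for every deterministic unit vector }u. \tag{7}$$

Each coordinate of $\Phi(g-Je)$ is such an inner product. Hence $E\|Y-\Phi g\|\le\eta+\epsilon\le2\epsilon$. The $i$th difference in (a) equals

$$E\big[(F_i(\Phi g)-F_i(Y))\langle g,u_i\rangle\big]+E\big[F_i(Y)\langle g-Je,u_i\rangle\big].$$

In absolute value, the first terms sum to at most $C\epsilon^t$ by Lemma 2. The second terms sum to at most $\eta\sum_iT_i\le C\epsilon^t$.

(b) Fix $J$. Obtain $Y'$ from $Y$ by setting $f$ to zero on $S$. Then

$$E\|Y-Y'\|\le d:=\epsilon\,(\nu(S)+1/N)^{1/\alpha},$$

and $d\ge m^{-1/2}/N\ge\eta$. When $q_i1_S\ne0$, the variable $Z_i=\langle f,q_i1_S\rangle/|q_i1_S|$ is standard normal and independent of $Y'$. Thus

$$\epsilon|q_i1_S|=E[(F_i(Y)-F_i(Y'))Z_i],$$

and Lemma 2 gives (b).

(c) Fix $J$. Put each index in $S$ independently with probability $\delta$, so that $E_S\nu(S)=\delta$. Write $q=q_i$ and $v=v_i$. For every index $k$,

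$$E_S\big[\,|v1_S|^2\mid k\in S\big]\le v_k^2+\delta|v|^2\le2\delta .$$

The Cauchy–Schwarz and Jensen inequalities now give

$$E_S|q1_S|\ge\delta\sum_{k:\,v_k\ne0}|q_kv_k|\;E_S\big[\,|v1_S|^{-1}\mid k\in S\big]\ge\sqrt{\delta/2}\;|\langle q,v\rangle|.$$

Sum over $i$, apply (b), and use the concavity of $z\mapsto z^\beta$. ∎

Let $\lambda_i=\|\Phi w_i\|_\infty$. Choose a position $(b_i,\xi_i)$ where this maximum is attained, and call it the *peak* of row $i$.

**Lemma 4.** *The peaks have total height $\sum_i\lambda_i\ge c_1$.*

**Proof:** Let $\epsilon,\gamma\in(0,1)$ be constants to be chosen, and let $I=\{i:\lambda_i<\gamma|w_i|\}$. We show that $\sum_{i\in I}|w_i|\le c_0/2$. The lemma then follows with $c_1=\gamma c_0/2$.

Use Lemma 3 with every $A_b$ empty. For $i\in I$, put $u_i=w_i/|w_i|$ and $\bar u_i=J^*u_i$. By (1),

$$\|\Phi u_i\|_4^4\le2\gamma^2+2\Lambda/\sqrt m .$$

The signs are independent, and two different blocks share a label with probability $1/Q$. Expanding the moments therefore gives

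$$E|\bar u_i|^2=1,\qquad \operatorname{Var}|\bar u_i|^2=\frac2Q\sum_{b\ne b'}\langle u_{i,b},u_{i,b'}\rangle^2\le\frac2Q,$$

$$E\|\Phi\bar u_i\|_4^4\le\|\Phi u_i\|_4^4+\frac3Q|\Phi u_i|^4\le2\gamma^2+\frac{2\Lambda}{\sqrt m}+\frac{3\Lambda^2}{Q}.$$

By the Chebyshev and Markov inequalities, for large $m$ the event

$$\mathcal G_i=\{|\bar u_i|\le2,\ \ \|\Phi\bar u_i\|_\infty\le\gamma^{1/4}\}$$

fails with probability at most $3\gamma$. Since $|\langle q_i,\Phi\bar u_i\rangle|\le T_i|\bar u_i|$, its complement contributes at most $T_i\sqrt{3\gamma}$ to $E|\langle q_i,\Phi\bar u_i\rangle|$.

On $\mathcal G_i$, split $\Phi\bar u_i=v_i'+v_i''$ as in (1). Off $\mathcal G_i$, set both parts to zero. Lemma 3(c) applies to the vectors $v_i'/3$ with $\delta=\sqrt\gamma$. It also applies to the vectors $v_i''/(3\sqrt\Lambda)$ with $\delta=1/(\Lambda\sqrt m)$. For the latter, note that

$$\sqrt\Lambda\,(\Lambda\sqrt m)^{1/2-\beta}\le2m^{-(\beta-1/2)^2}.$$

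Together with Lemma 3(a), these estimates give

$$\sum_{i\in I}|w_i|\le C\Big[\epsilon^t+\sqrt\gamma+\epsilon^{t-1}\big(\gamma^{(2\beta-1)/4}+m^{-(\beta-1/2)^2}\big)\Big].$$

Choose $\epsilon$ small, then $\gamma$ small, and then $m$ large. Because $\beta>1/2$, the right side can be made smaller than $c_0/2$. ∎

**Lemma 5.** *Let $1/\Lambda\le\tau\le1$, and let $A_1,\dots,A_B\in\mathcal A$ satisfy $\sum_b|A_b|\le\tau BN$. Then*

$$\sum_{i:\ \xi_i\in A_{b_i}}\lambda_i\le C\tau^{\beta t}.$$

**Proof:** Use Lemma 3 with these sets and with $\epsilon=\tau^\beta\ge m^{-1/2}$. For each row in the sum, let $u_i$ equal $\pm a_{\xi_i}$ in block $b_i$ and zero elsewhere. Choose the sign so that $\langle w_i,u_i\rangle=\lambda_i$.

The vector $\Phi J^*u_i$ has an entry $\pm1$ at $(s(b_i),\xi_i)$. This index belongs to

$$S=\{((A,j),\xi)\in\mathcal L\times[N]:\ \xi\in A\},$$

and $\nu(S)\le\tau$. By Lemma 3(b), these entries contribute at most $C\epsilon^{t-1}\tau^\beta$ to the sum of the $|\langle q_i,\Phi J^*u_i\rangle|$.

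The remaining part $v_i$ satisfies $|v_i|^2\le\Lambda$ and $\|v_i\|_\infty^2\le1/m$. Apply Lemma 3(c) to $v_i/\sqrt\Lambda$ with $\delta=1/N$. Since

$$\sqrt\Lambda\,N^{1/2-\beta}=\Lambda^{1-\beta}m^{1/2-\beta}\le2\Lambda^{-\beta}\le2\tau^\beta,$$

these parts also contribute at most $C\epsilon^{t-1}\tau^\beta$. Lemma 3(a) bounds the required sum by $C(\epsilon^t+\epsilon^{t-1}\tau^\beta)=2C\tau^{\beta t}$. ∎

**Proof of Theorem 1.** We first bound $M$ for any map satisfying (6). Choose a constant $\tau_0\in(0,1)$ for which the bound in Lemma 5 is at most $c_1/2$. Call a block *crowded* if it contains the peaks of more than $M_0=M/(\tau_0B)$ rows. There are at most $\tau_0B$ crowded blocks.

Apply Lemma 5 with $A_b=[N]$ on crowded blocks and $A_b=\emptyset$ elsewhere. By Lemma 4, the peaks in the other blocks have total height at least $c_1/2$.

In each uncrowded block, select the $m$ rows with the highest peaks, or all of its rows if there are fewer. Let $A_b$ be the set of their peak positions, and let $A_b=\emptyset$ on crowded blocks. Lemma 5 with $\tau=1/\Lambda$ gives

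$$\frac{c_1}2\min\Big\{1,\frac m{M_0}\Big\}\le C\Lambda^{-\beta t}.$$

For large $m$ the minimum cannot be $1$. Hence

$$M\ge c\,Bm\,\Lambda^{\beta t}\ge c\,Bm\cdot m^{t\beta(\beta-1/2)}. \tag{8}$$

Next, suppose that $G$ satisfies (5) on $X_0$, regarded isometrically as a subset of $\ell_\alpha$. Translate $G$ so that each coordinate has median zero under $\mu$. Apply the Mazur map, in the manner of Matoušek [14]:

$$h_i=\operatorname{sgn}(G_i)\,|G_i|^p.$$

The $h_i$ also have median zero. Since $X_0$ has diameter at most $2$, (4) implies $P(\|x-x'\|\ge1/4)\ge1/8$. Consequently,

$$2^{p+1}E_\mu\|h\|_1\ge E\|G(x)-G(x')\|_p^p\ge4^{-\omega p}/8 .$$

If $p\le1$, then

$$\|h(x)-h(y)\|_1\le2\|G(x)-G(y)\|_p^p\le2D^p\|x-y\|^\theta.$$

If $p>1$, the median condition gives $E\|G(x)\|_p^p\le2E\|G(x)-G(x')\|_p^p\le2(2D)^p$. Thus $\|G\|_p\le4D$ at some point of $X_0$, and $\|G\|_p\le6D$ at every point. The mean value theorem and Hölder's inequality yield

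$$\|h(x)-h(y)\|_1\le p(12D)^{p-1}\|G(x)-G(y)\|_p\le p(12D)^{p-1}D\|x-y\|^\theta.$$

In both cases a constant multiple of $h$ satisfies (6), with $H$ depending only on $p,\omega,D$. So (8) holds for $G$.

Finally, choose $t<\theta$ so close to $\theta$ that $t\beta(\beta-1/2)>\kappa$. Given a large $n$, let $m$ be the largest power of $4$ with $m\log^2m\le\log\log n$, and put

$$B=\Big\lfloor\frac{\log n}{13m\log m}\Big\rfloor .$$

Then $m=(\log\log n)^{1-o(1)}$ and $|\mathcal L|N=(\log n)^{o(1)}\le B$. By (2), $|X_0|\le n$. Add arbitrary points to obtain an $n$-point set $X$. For large $n$, (8) gives

$$M\ge c\,\frac{\log n}{\log m}\,m^{t\beta(\beta-1/2)}\ge\log n\,(\log\log n)^\kappa .\qquad∎$$

For $1\le p\le2$, the exponent $\alpha/2$ is exactly the threshold.

**Corollary 1.** *Let $1\le\alpha<2$, $1\le p\le2$ and $0<\omega\le1$. There are constants $C,D$ such that every $n$-point subset of $\ell_\alpha$, $n\ge2$, has a map satisfying (5) with $M\le C\log n$ if and only if $\omega\le\alpha/2$.*

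**Proof:** Necessity is Theorem 1. Sufficiency is known and is noted in [11]. For $\omega\le\alpha/2$, the metric $\|x-y\|_\alpha^\omega$ embeds isometrically in Hilbert space [15]. By [1], it embeds with distortion $2$ in $\ell_2^k$ with $k=O(\log n)$. For $1\le p\le2$, that space embeds with distortion $2$ in $\ell_p^{O(k)}$ [16]. ∎

**Corollary 2.** *For $1<p<2$, Theorem 1 remains true when the target is an arbitrary $M$-dimensional subspace of $L_p$.*

**Proof:** Dai and Kosov [17] showed that every such subspace embeds with distortion $2$ in $\ell_p^{M'}$ with $M'\le C_pM$. Apply Theorem 1 with distortion $2D$ and a slightly larger $\kappa$. ∎

The ratio of the largest to the smallest distance in $X_0$ is at most $\Delta=2m^2$. By (2) and (8), $M\ge\Delta^{c}\log|X_0|$ for large $m$. Hence bounded-range embeddings such as those of [10, 11] must lose a power of the range in their dimension.

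## 4. CONCLUSIONS

For $1\le\alpha<2$ and $\alpha/2<p<\infty$, measuring distances in $\ell_p$ does not give a Johnson–Lindenstrauss lemma for $\ell_\alpha$. The obstruction is a net in a union of subspaces. For such models the Euclidean RIP count, which is the dimension plus the logarithm of the number of subspaces, is too small even for nonlinear encoders. The proof also shows that the dominant entries of stable projections cannot be designed away on these sets.

We do not claim that the factor $(\log\log n)^\kappa$ has the right order. The argument does not cover arbitrary target norms. It also leaves open whether nonlinear maps preserve the distances $\|x-y\|_\alpha$ in $\ell_p^{O(\log n)}$ when $p\le\alpha/2$, a range that contains the one studied in [3]. By Corollary 1, a lower bound there would have to use more than the Hölder condition (6).

## 5. APPENDIX A

Here we prove Lemma 1. Let $g,g'$ be independent standard Gaussian vectors. For $0<\rho<1$, put $r=\sqrt{1-\rho^2}$ and $g_\rho=rg+\rho g'$. We use two dimension-free inequalities. Nelson's hypercontractive inequality [18] implies, for measurable $S$,

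$$P(g\in S,\ g_\rho\in S)\le P(g\in S)^{2/(1+r)}. \tag{9}$$

The Maurey–Pisier inequality [19] states, for smooth bounded $\varphi$,

$$E|\varphi(g)-E\varphi(g)|\le\sqrt{\pi/2}\;E|\nabla\varphi(g)|. \tag{10}$$

Put $k_i(u)=h_i(R(\Phi u))$. A median minimizes the mean absolute deviation, so (6) gives

$$1\le\sum_iE|k_i(g)|\le\sum_iE|k_i(g)-k_i(g')|\le2H.$$

Each coordinate of $\Phi(g-g_\rho)$ has variance at most $2\rho^2$. By (3) and (6), we can fix $\rho$, depending only on $H$ and $\theta$, so that for large $m$

$$\sum_iE|k_i(g)-k_i(g_\rho)|\le H(3\rho+2\eta)^\theta\le\tfrac14. \tag{11}$$

By (9), there is $K=K(\rho)$ such that $P(g\in S)\le1/K$ implies

$$P(g\in S)\le2P(g\in S,\ g_\rho\notin S).$$

Set $T_i=K\,E|k_i(g)|$, so that $\sum_iT_i\le2KH$. By Markov's inequality, the last estimate applies to $S=\{|k_i|>z\}$ for every $z>T_i$. Integrate over $z$ and use the exchangeability of $g$ and $g_\rho$:

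$$E(|k_i(g)|-T_i)_+\le2E(|k_i(g)|-|k_i(g_\rho)|)_+\le E|k_i(g)-k_i(g_\rho)|.$$

Let $\tilde h_i$ and $\tilde k_i$ be $h_i$ and $k_i$ clipped to $[-T_i,T_i]$. The $\tilde k_i$ have median zero and still satisfy (11). The last display gives $\sum_iE|\tilde k_i(g)|\ge3/4$.

Define $\varphi_i(u)=E\,\tilde k_i(ru+\rho g')$. By (11) and the minimizing property of the median,

$$\sum_iE|\varphi_i(g)-E\varphi_i(g)|\ge\sum_iE|\tilde k_i(g)-E\varphi_i(g)|-\tfrac14\ge\tfrac12 .$$

By (10), there is a point $u_0$ with $\sum_i|\nabla\varphi_i(u_0)|\ge1/3$. Put

$$F_i(y)=\tilde h_i\big(R(r\Phi u_0+\rho y)\big).$$

This is defined on $U$ because every $V_J$ contains $\Phi u_0$. The bounds on $F_i$ follow from the clipping, (3) and (6). Gaussian integration by parts gives $\nabla\varphi_i(u_0)=(r/\rho)w_i$. Therefore $\sum_i|w_i|\ge\rho/3$. ∎

## 6. APPENDIX B

Here we construct the coupling (7). Divide $[-m,m)^m$ into cubes of side $m^{-3}$, and count its complement as one more cell. There are $W=(2m^4)^m+1$ cells.

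For $A\in\mathcal A$, compare two distributions on the cells: the Gaussian one, and the empirical one of $e_{(A,1)},\dots,e_{(A,Q)}$. Let $d_A$ be their total variation distance. The variance of each cell frequency and the Cauchy–Schwarz inequality give

$$E\,d_A\le\tfrac12\sqrt{W/Q}.$$

Conditionally on $e$, draw pairs $(j_b,z_b)$ independently over $b$ by a maximal coupling of these two distributions. Thus $j_b$ is uniform on $[Q]$, $z_b$ is standard Gaussian in $\mathbb R^m$, and $z_b$ shares a cell with $e_{(A_b,j_b)}$ with probability $1-d_{A_b}$.

The conditional marginals do not depend on $e$. Hence $(j_b)$ is uniform and independent of $e$, and $(z_b)$ is standard Gaussian. Choose the signs $\sigma_b$ and the vector $f$ independently of everything else, and put $g_b=\sigma_bz_b$. Then $(J,e,f)$ has the law required in Lemma 3, and $g$ is standard Gaussian.

Let $\zeta_b=z_b-e_{s(b)}$. We have $|\zeta_b|^2\le m^{-5}$ outside an event of probability at most

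$$\tfrac12\sqrt{W/Q}+2me^{-m^2/2}\le e^{-m}$$

for large $m$. Both $z_b$ and $e_{s(b)}$ are standard Gaussian, so $E|\zeta_b|^4\le48m^2$. By the Cauchy–Schwarz inequality,

$$E|\zeta_b|^2\le m^{-5}+7me^{-m/2}\le\eta^2 .$$

Finally, $(g-Je)_b=\sigma_b\zeta_b$. The independent signs remove all cross terms, so for a deterministic unit vector $u$,

$$E\langle g-Je,u\rangle^2=\sum_bE\langle\zeta_b,u_b\rangle^2\le\eta^2.\qquad∎$$
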